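# On a Short Proof of the Utility Bound for Differentially Private Longest Increasing Subsequence Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of the longest increasing subsequence (LIS) measures the trend of a data stream. Bonomi and Xiong release it under α-differential privacy by adding up noisy LIS lengths of dyadic blocks. We give a simpler proof of their main utility theorem, for the same algorithm. Consider a stream of length $T\ge2$ and any fixed time $n\le T$ at which the LIS has length $L$. With probability at least $1-\delta$, the relative error is below
$$\log\frac nL+\frac{6\log^{3/2}T}{\alpha L}\ln\frac3\delta .$$
The proof consists of a halving argument and Markov's inequality, and it covers both regimes of the original theorem at once. A short supplement replaces $\ln(3/\delta)$ by $\ln(1/\delta)$. We recover the printed statement with two corrections, both necessary: a constant factor in the noise term, and $\log(T+1)$ in place of $\log T$ when $L=1$. We also obtain the guarantees claimed for their second algorithm, the hierarchy mechanism, using a modified mechanism.

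## 1 Introduction

Prices, meter readings and medical measurements arrive as streams. An observer may need to know whether such a stream is rising, although its individual values are confidential. The length of the longest increasing subsequence answers this question, but it is costly to release privately at every step, because one element can influence all later answers.

Bonomi and Xiong [4] limit this influence with a binary decomposition of the stream. Their utility theorem for this algorithm [4, Theorem 11] is the strongest worst-case result for whole streams in their own comparison, and we take it as their main theorem. Write the LIS length of a stream of length $T$ as $\sqrt T/\beta$. The theorem states that, with probability at least $1-\delta$, the relative error is below

$$
\frac{\beta\log^{3/2}T}{\alpha\sqrt T}\ln\frac1\delta\;+\;
\begin{cases}\log T-1, & \beta\ge1,\\[2pt] \log(\beta\sqrt T), & 1/\sqrt T\le\beta<1.\end{cases}
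\tag{1}
$$

Constant factors are suppressed in (1). The summary table of [4] gives the bound in $O(\cdot)$ notation, and the proof there bounds the noise by $O(\alpha^{-1}\log^{3/2}T\,\ln(2/\delta))$.

That proof assumes $T=2^t-1$ and treats short and long LIS separately. In the long case it splits the blocks at a critical level, sums a geometric series, and ends with an approximate equality. For the noise it imports a concentration theorem from [5]. We show that a single inequality handles all lengths and both regimes, and that the concentration theorem can be replaced by a one-line computation.

**Our Contributions.**

- We prove that, before noise is added, the estimate at any time $n$ lies between $L$ and $(1+\log(n/L))L$. The proof has no cases and no approximate step (Lemma 5).
- We deduce the utility theorem with explicit constants (Theorem 6). These two short proofs use no result from [4] or [5], and together they replace the whole original utility argument.
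- We obtain the factor $\ln(1/\delta)$ of (1) even for $\delta$ near 1, which the original proof does not reach (Proposition 7). We also show that (1) needs a constant in its noise term, and needs $\log(T+1)$ when $L=1$.
- For the hierarchy mechanism [4, Theorems 14 and 15], we give a stream on which the algorithm, as we read it, violates its approximation bound. We prove the claimed guarantees for a modified mechanism (Theorem 9).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 contains the proof of the main theorem. Section 5 treats the hierarchy mechanism, Section 6 collects the bounds, and Section 7 concludes.

## 2 Related Work

We group the relevant work under three headings.

**Count Based Statistics.** The binary decomposition and its privacy argument are due to Dwork et al. [7] and Chan et al. [5], who used them for counting. Bolot et al. [3] studied sums in which the weight of an element decays with its age.

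**Ordered and Monotone Statistics.** The closest work is [4], and we know of no other proof of its theorem. From it we take the algorithm and the elementary comparisons between the LIS of a block, the length of the block and the LIS of the stream. What is new in Lemma 5 is the way these comparisons are combined.

Later work uses different mechanisms. Blocki et al. [2] privately release a single approximation of the LIS length. Fichtenberger et al. [8] track monotone statistics with the sparse vector technique. Gogate et al. [9] extend that method to approximate streaming algorithms, including one for the LIS. The last two works achieve a multiplicative factor close to 1 at all times simultaneously, which is better than the factor of the binary decomposition. Their proofs rest on the analysis of the sparse vector technique, and for fixed parameters their additive bounds are of order $\log^2T$. They do not imply (1).

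**Sums of Laplace Variables.** Our first noise estimate is the standard exponential moment argument, as in [5, 10], with the exponent fixed in advance instead of optimized. Our second uses the classical fact that a log-concave density has an increasing hazard rate (see [1, 11]). We claim no novelty for either technique.

## 3 Preliminaries

A stream is a sequence $\sigma=\sigma(1),\dots,\sigma(T)$ over an ordered alphabet, where $T\ge2$ is known in advance. We write $\sigma[1,n]$ for its first $n$ elements. For a segment $B$, we write $LIS(B)$ for the greatest length of a strictly increasing subsequence of $B$. The symbol $\log$ denotes the logarithm to base 2. Throughout, $\alpha>0$ and $0<\delta<1$.

Replacing one element changes $LIS(B)$ by at most 1. Indeed, an increasing subsequence of either version becomes one of the other version once that position is dropped.

### 3.1 Differential Privacy

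**Definition 1** (Differential Privacy [5, 7]). Two streams of length $T$ are *neighbors* if they differ in one position. A mechanism $M$ is *α-differentially private* if $\Pr[M(\sigma)\in E]\le e^\alpha\Pr[M(\sigma')\in E]$ for all neighbors $\sigma,\sigma'$ and all measurable sets $E$ of output sequences.

**Definition 2** (Usefulness [4]). An estimate $\tilde l$ of $L>0$ is *$(\epsilon,\delta)$-useful* if $\Pr[\,|\tilde l-L|/L<\epsilon\,]\ge1-\delta$.

**Statistical tools.** The distribution $Lap(\lambda)$ has density $e^{-|x|/\lambda}/(2\lambda)$. For $\eta\sim Lap(\lambda)$, direct integration gives
$$
\Pr[|\eta|\ge x]=e^{-x/\lambda}\quad(x\ge0),\qquad
\mathbb E\,e^{s\eta}=\frac1{1-s^2\lambda^2}\quad(|s|<1/\lambda).
$$

**Theorem 3** (Laplace Mechanism [6]). *Let $f$ map streams to $\mathbb R^d$, with $\|f(\sigma)-f(\sigma')\|_1\le\Delta$ for all neighbors. Adding independent $Lap(\Delta/\alpha)$ noise to the coordinates of $f$ is α-differentially private, and so is releasing any function of the result.*

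## 4 Binary Decomposition

**Algorithm Description.** We recall Algorithm 2 of [4]. A *block* is a segment of the stream occupying positions $(j-1)2^k+1,\dots,j2^k$, for integers $j\ge1$ and $k\ge0$. Put $\lambda=2\log T/\alpha$. At each time $n$ the algorithm takes three steps.

1. For each block $B$ ending at $n$, store $LIS(B)+\eta_B$, with an independent $\eta_B\sim Lap(\lambda)$.
2. Cut $\sigma[1,n]$ into consecutive blocks $B_1,\dots,B_m$ whose lengths are the powers of two in the binary expansion of $n$, longest first.
3. Output the sum $\tilde l_n$ of the values stored for $B_1,\dots,B_m$.

Thus
$$
\tilde l_n=S+\xi,\qquad S=\sum_{k=1}^m LIS(B_k),\qquad \xi=\sum_{k=1}^m\eta_{B_k}.
$$
Since $n\ge2^m-1$, we have $m\le\log(n+1)\le2\log T$.

**Privacy Analysis.** We include the usual argument [4, 5, 7] for completeness.

**Theorem 4** (Binary Decomposition Privacy). *The algorithm is α-differentially private.*

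*Proof.* A position lies in at most $1+\log T\le2\log T$ blocks. Changing its value alters the LIS length of each of these by at most 1. Apply Theorem 3 to the vector of all values $LIS(B)$. □

**Utility Analysis.** The idea is that removing the longest block lowers the sum $S$ by at most $L$ and at least halves the number of remaining elements.

**Lemma 5** (Halving Bound). *Let $1\le n\le T$ and $L=LIS(\sigma[1,n])$. Then*
$$L\le S\le\Big(1+\log\frac nL\Big)L.$$

*Proof.* The blocks cut a longest increasing subsequence into increasing pieces, so $L\le S$.

Write $\log(n/L)=r+\theta$, with $r\ge0$ an integer and $0\le\theta<1$. The block lengths are distinct powers of two, so each block is longer than all later ones together. Hence the blocks after the first $r$, if there are any, contain at most $n/2^r=2^\theta L$ elements in total. Each of the first $r$ blocks contributes at most $L$ to $S$, and every other block contributes at most its length. By convexity $2^\theta\le1+\theta$, so
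$$
S\le rL+2^\theta L\le(1+r+\theta)L. \qquad\square
$$

**Theorem 6** (Binary Decomposition Utility). *Fix a stream of length $T\ge2$ and a time $1\le n\le T$, and let $L=LIS(\sigma[1,n])$. Then $\tilde l_n$ is an $(\epsilon,\delta)$-useful estimate of $L$, with*
$$
\epsilon=\log\frac nL+\frac{6\log^{3/2}T}{\alpha L}\ln\frac3\delta. \tag{2}
$$

*Proof.* Let $s=1/(2\lambda\sqrt m)$. Independence and Bernoulli's inequality give
$$\mathbb E\,e^{\pm s\xi}=\Big(1-\frac1{4m}\Big)^{-m}\le\frac43 .$$
Hence $\mathbb E\,e^{s|\xi|}\le 8/3<3$. By Markov's inequality, with probability at least $1-\delta$,
$$
|\xi|<2\lambda\sqrt m\,\ln\frac3\delta\le\frac{6\log^{3/2}T}{\alpha}\ln\frac3\delta. \tag{3}
$$
Lemma 5 gives $|\tilde l_n-L|\le L\log(n/L)+|\xi|$. Divide by $L$. □

### 4.1 Comparison with the Original Statement

**The two regimes.** Take $n=T$ and $L=\sqrt T/\beta$. Then (2) becomes
$$
\log(\beta\sqrt T)+\frac{6\beta\log^{3/2}T}{\alpha\sqrt T}\ln\frac3\delta .
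$$
Its first term is the second case of (1), now valid for every $\beta$. When $L\ge2$ we have $\log(T/L)\le\log T-1$, which gives the first case. When $L=1$, every block contributes exactly 1. Then $S-L=m-1$, so the first term can be replaced by $\log(T+1)-1$.

**The dependence on δ.** For every $\delta$ we have $\ln(3/\delta)\le2\ln(2/\delta)$, so (3) contains the noise bound proved in [4]. For $\delta\le1/2$ we also have $\ln(3/\delta)\le3\ln(1/\delta)$, which is the form printed in (1). The next proposition is needed only to obtain that form as $\delta$ approaches 1.

**Proposition 7** (All Failure Probabilities). *Theorem 6 holds with $\ln(1/\delta)$ in place of $\ln(3/\delta)$.*

*Proof.* Let $f$ be the density of $\xi$, which is even, positive and continuous, and let $H(x)=\Pr[|\xi|\ge x]$. A convolution of log-concave densities on $\mathbb R$ is log-concave [11], so
$$f(0)f(x+y)\le f(x)f(y)\qquad(x,y\ge0).$$
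Integrating over $y\ge0$ gives $f(0)H(x)\le f(x)=-H'(x)/2$. Since $H(0)=1$, it follows that $H(x)\le e^{-2f(0)x}$. By Fourier inversion,
$$
2f(0)=\frac1\pi\int_{\mathbb R}\frac{du}{(1+\lambda^2u^2)^m}\ge\frac1\pi\int_{\mathbb R}e^{-m\lambda^2u^2}du=\frac1{\lambda\sqrt{\pi m}}>\frac1{2\lambda\sqrt m}.
$$
Therefore $H\big(2\lambda\sqrt m\ln(1/\delta)\big)\le\delta$, which is (3) with $\ln(1/\delta)$. □

**Both corrections are necessary.** Let $T=2^t-1$, so that $m=t$ at time $T$.

On an increasing stream, $S=L=T$. Read with constant 1 and $\delta=1/e$, bound (1) asserts that $|\xi|<\alpha^{-1}\log^{3/2}T$ with probability at least $1-1/e>0.63$. As $t\to\infty$, the variable $\alpha\xi/\log^{3/2}T$ converges in distribution to a centered normal variable of variance 8. With the smaller noise scale $\log T/\alpha$ mentioned in the text of [4], the variance is 2. In both cases the limiting density is at most $1/(2\sqrt\pi)$, so the limiting probability is at most $1/\sqrt\pi<0.57$. The noise term therefore needs a constant larger than 1.

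On a decreasing stream, $L=1$ and $S-L=\log(T+1)-1$. Letting $\alpha\to\infty$ shows that the term $\log T-1$ is too small in this case.

## 5 Hierarchy Mechanism

The second algorithm of [4] has an integer parameter $1\le b\le T$. Put
$$\rho=1-\frac{T-b}{T+b}=\frac{2b}{T+b}.$$
Theorems 14 and 15 of [4], with their proofs, claim α-differential privacy, a noise-free estimate in $[\rho L,L]$, and noise $O(\frac b\alpha\log^{3/2}\frac Tb\,\log\frac2\delta)$.

We read that algorithm as follows. A new element enters layer 0 by the Patience Sorting rule: it overwrites the smallest larger element of the layer, if there is one, and is appended otherwise. An element that survives $2^ib$ steps in layer $i$ moves to layer $i+1$ by the same rule. Each element of layer $i$ contributes $2^{-i}$ to the estimate. Under this reading, the estimate can exceed $L$.

**Example 8.** Let $b=4$ and $\sigma=5,6,7,8,12,11,10,9,1,2,3,4$. The elements $5,6,7,8$ move to layer 1 at times 5 to 8 and are still there at time 12. Each of $12,11,10,9$ is overwritten by its successor. At time 12, layer 0 holds $1,2,3,4$. The estimate is $4+4/2=6$, whereas $L=5$.

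We therefore do not prove these two theorems for the original procedure. We keep its idea of discounting elements by age, and we apply the discount directly to subsequences.

**Algorithm Description.** Fix weights $w_0,\dots,w_{T-1}\in[\rho,1]$ that do not depend on the data, and let $\Lambda$ be their sum. At time $n$, give position $t\le n$ the weight $w_{n-t}$. Let $F_n$ be the largest total weight of an increasing subsequence of $\sigma[1,n]$. Output $F_n+\eta_n$, with independent $\eta_n\sim Lap(\Lambda/\alpha)$.

**Theorem 9** (Weighted Mechanism Privacy and Utility). *This mechanism is α-differentially private. At each time $n$, with $L=LIS(\sigma[1,n])$, we have $\rho L\le F_n\le L$, and $|\eta_n|<\frac\Lambda\alpha\ln\frac1\delta$ with probability $1-\delta$.*

*Proof.* The bounds on $F_n$ hold because all weights lie in $[\rho,1]$. Suppose that two streams differ only at position $t$. Their values $F_n$ agree for $n<t$. For $n\ge t$, dropping position $t$ from an optimal subsequence shows that the values differ by at most $w_{n-t}$. The differences sum to at most $\Lambda$, so Theorem 3 applies. The bound on $\eta_n$ is the Laplace tail. □

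For $b\le T/2$, each of the following choices meets the claimed noise bound.

- **Layered weights.** Suppose that $T=(2^h-1)b$ for an integer $h$, as in the analysis of [4]. For $0\le i<h$, put $w_a=2^{-i}$ when $(2^i-1)b\le a<(2^{i+1}-1)b$. The smallest weight is $2^{1-h}=\rho$. The weights of each layer sum to $b$, so $\Lambda=b\log(T/b+1)$.
- **Constant weights.** For any $T$, put $w_a=\rho$ for all $a$. Then $F_n=\rho L$ and $\Lambda=\rho T<2b$.

**Space and Time Analysis.** With constant weights, ordinary Patience Sorting computes $F_n$ in $O(L)$ space and $O(\log(L+1))$ time per update. For $2\le b\le T/2$, this is within the bounds $O(L)$ and $O(\log b\,\log\frac Tb)$ stated in [4]. We make no efficiency claim for layered weights.

The mechanism with constant weights is the baseline $L+Lap(T/\alpha)$ of [4], multiplied by $\rho$. In the range $2\le b\le T/2$, rescaling the baseline therefore attains all the worst-case guarantees claimed for the hierarchy. This does not bear on the empirical performance of the original procedure.

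## 6 Summary of Results

Table 1 lists the bounds. Every mechanism in it is α-differentially private. Each noise bound holds at any fixed time with probability at least $1-\delta$.

**Table 1:** Guarantees at time $n$, with $L=LIS(\sigma[1,n])$ and $\rho=2b/(T+b)$.

| Method | Estimate before noise | Noise bound |
|---|---|---|
| Binary decomposition of [4] | between $L$ and $(1+\log\frac nL)L$ | $\frac6\alpha\log^{3/2}T\,\ln\frac1\delta$ |
| Layered weights, $T=(2^h-1)b$ | between $\rho L$ and $L$ | $\frac b\alpha\log(\frac Tb+1)\ln\frac1\delta$ |
| Constant weights | $\rho L$ | $\frac{2b}\alpha\ln\frac1\delta$ |

## 7 Conclusions

The utility of the binary decomposition follows from the inequality $S\le rL+n/2^r$ and one exponential moment. This argument removes the case distinction, the restriction on the stream length, the approximate step and the imported concentration theorem from the original proof, and it gives explicit constants. The guarantees claimed for the hierarchy mechanism hold for a modified mechanism, which applies the age weights directly to subsequences.
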